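# Worst-Case Lipschitz Constants of Randomly Pruned DNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Zhang, Zhang and Chen bounded the expected local Lipschitz constant of a randomly pruned deep neural network (DNN) by a product of entrywise weight norms and an implicit sparsity factor. We find the optimal width-independent factors in their inequalities. We then replace Frobenius norms by spectral norms and estimate the worst case from both sides, jointly in width, depth and sparsity. For $m$ pruned layers of width $n$, with depth and sparsity fixed, the best factor has order $(\log n)^{(m-1)/4}$. Deep networks have a threshold when the fraction of retained weights is $\exp(-\Theta(\sqrt{\log n}))$. Above it, pruning can raise the expected Lipschitz constant of a spectrally normalized network exponentially in the depth. Below it, that constant is exponentially small for every such network. Multiplying the norms of the pruned layers cannot give these bounds, even if the norms are known exactly.

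## 1 Introduction

Pruning is a standard way to lower the cost of a DNN. It also changes how strongly the network reacts to small perturbations of its input. This sensitivity is commonly measured by a local Lipschitz constant, since the classification margin divided by that constant certifies a ball free of adversarial examples [8, 18].

Guo et al. [7] connected the two subjects in a simple model. The dense weights are arbitrary, and each is deleted independently with a given probability. Their main theorem bounds the expected Lipschitz constant by a quantity that decreases with the sparsity. The rate of decrease is implicit, however. Moreover, the bound for $l_2$ attacks uses Frobenius norms, which can exceed spectral norms by $\sqrt n$ in every layer of width $n$.

We study the best bounds available in this model. For the norms used in [7], a short argument gives the exact answer. Our main result concerns spectral norms, where the picture is different. Deleting weights can destroy cancellations, and ReLU gates can steer a perturbation to the rare places where this happens. We show that consecutive layers cannot all be atypical to the full extent in the same place, and we construct networks that match the resulting bound. The estimates agree up to a universal constant per layer, except when depth and sparsity are both very large. There we determine the exponent of decay up to a constant factor.

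## 2 Related Works

The closest result is Theorem 3.3 of [7], recalled in Section 3.1. Wang et al. [17] bound the Lipschitz constant of a sparse network by a product of layer norms. Feng et al. [5] restate the theorem of [7] and relate it to condition numbers. Qian and Klabjan [14] study the approximation error of pruning when the weights are themselves random. Dirksen et al. [3] determine the Lipschitz constants of wide Gaussian networks without biases. The last two works do not cover arbitrary fixed weights.

Much more is known about a single matrix. Seginer [15] showed that, under random signs, the expected norm is at most $C(\log n)^{1/4}$ times the largest row or column length, and that block-diagonal matrices attain this order. Finer bounds appear in [1, 10, 11]. Fang [4] and Meller [13] recently obtained two-sided estimates for arbitrary coefficients. Applying such results layer by layer gives the best spectral bounds for our problem that we know of. Section 4 shows that our bounds go beyond every estimate of that form.

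We borrow several ideas. Maximizing over all gate patterns is the relaxation of Virmaux and Scaman [16]. Lemma 3.1 adapts the symmetrization argument of Gittens and Tropp [6]. Counting connected sets, and passing from sign vectors to unit vectors, follow Bilu and Linial [2]. Our lower bounds use Seginer's idea of rare favourable blocks. To our knowledge, the joint estimate for consecutive layers (Lemma 3.2) and the two-sided bounds for networks (Theorem 3.2) are new.

## 3 Sparsity and Lipschitz Constants of Classifiers

Consider a ReLU network with $m\ge1$ hidden layers and weights $W_j=W_j'\circ M_j\in\mathbb R^{n_{j-1}\times n_j}$. The matrices $W_j'$ are deterministic. All mask entries are independent, and those of $M_j$ equal $1$ with probability $\rho_j=1-\alpha_j\in(0,1)$ and $0$ otherwise. The difference of two class scores is
$$h(\mathbf x)=\mathbf w^T\sigma(W_m^T\cdots\sigma(W_1^T\mathbf x)),\qquad \mathbf w=\mathbf w_{\hat y}-\mathbf w_k .$$
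As in [7], the output layer is not pruned and $\mathbf w$ is treated as a constant. If the predicted class varies with the masks, one can sum the bounds over its possible values. For $q\in\{1,2\}$ and $1/p+1/q=1$, let $L_q$ be the best Lipschitz constant of $h$ with respect to the $l_p$ norm on a ball $B_p(\mathbf x,R)$, $R>0$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|X\|_{(r)}=(\mathrm E\|X\|^r)^{1/r}$. The letters $C,c$ denote positive universal constants that may change between occurrences.

Define the *gated norm*
$$\Gamma(A_1,\dots,A_t)=\max\|A_1D_1A_2\cdots D_{t-1}A_t\|,$$
where the gates $D_j$ range over diagonal matrices with entries in $[-1,1]$. It is subadditive in each argument and submultiplicative under concatenation. Taking difference quotients of $\sigma$ as gates gives
$$h(\mathbf x')-h(\mathbf x'')=(\mathbf x'-\mathbf x'')^TW_1D_1\cdots W_mD_m\mathbf w. \tag{1}$$
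In particular, $L_2\le\Gamma(W_1,\dots,W_m,\mathbf w)$. Our upper bounds use only (1), so they also hold globally, with arbitrary biases and 1-Lipschitz activations. Our lower bounds use ReLU networks without biases.

The assumption in [7] that $W_j'$ has no zero entry does not affect optimal constants. For fixed masks, $L_q$ is a supremum of continuous functions of the weights and hence lower semicontinuous. Zeros in an example can therefore be perturbed at an arbitrarily small loss.

### 3.1 Entrywise Norms

Let $\|W\|_{1,\infty}$ be the largest $l_1$ norm of a column, and put
$$c_1=\|\mathbf w\|_1\prod_j\|W_j'\|_{1,\infty},\qquad c_2=\|\mathbf w\|\prod_j\|W_j'\|_F .$$
Theorem 3.3 of [7] states that $\mathrm EL_q\le c_q(1-\eta)$, with $\eta$ increasing in each $\alpha_j$. In that argument, $\eta$ is a lower bound for the probability that the whole last hidden layer is inactive. For positive weights and inputs, this probability tends to zero as the widths grow. The following factors do not deteriorate with the width.

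**Theorem 3.1** (Optimal sparsity factors for entrywise norms). *For every network, $\mathbf x$ and $R$,*
$$\mathrm EL_1\le c_1\,\rho_1\rho_2\cdots\rho_m,\qquad \mathrm EL_2\le c_2\,\sqrt{\rho_1}\,\rho_2\cdots\rho_m .$$
*For any $\rho_1,\dots,\rho_m$, neither factor can be replaced by a smaller one valid for all widths.*

*Proof.* Take absolute values entrywise and let $\mathbf z=|W_2|\cdots|W_m||\mathbf w|$. By (1), $L_q\le\||W_1|\mathbf z\|_q$. Independence gives $\mathrm E\mathbf z=\rho_2\cdots\rho_m|W_2'|\cdots|W_m'||\mathbf w|$. For $q=1$, the claim follows from
$$\mathrm E\||W_1|\mathbf z\|_1=\rho_1\||W_1'|\,\mathrm E\mathbf z\|_1.$$
For $q=2$, it follows from
$$\mathrm E\||W_1|\mathbf z\|\le\sum_v\mathrm Ez_v\,\mathrm E\|W_1[:,v]\|\le\sqrt{\rho_1}\,\|W_1'\|_F\,\|\mathrm E\mathbf z\|.$$

For optimality, take $n_0$ inputs, hidden layers of width one, and all weights and input coordinates equal to $1$. Then $L_q/c_q=(B/n_0)^{1/q}M_2\cdots M_m$, where $B$ is binomial with parameters $n_0,\rho_1$. Let $n_0\to\infty$. ∎

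### 3.2 Spectral Norms

From now on, all layers have the same sparsity $\alpha=1-\rho$. Let $\Lambda=\Lambda(m,n,\alpha)$ be the smallest number such that
$$\mathrm EL_2\le\Lambda\,\|\mathbf w\|\prod_{j=1}^m\|W_j'\|$$
for all networks with $n_0,\dots,n_m\le n$ and all $\mathbf x,R$. Without pruning this number is $1$. By homogeneity, we assume $\|W_j'\|\le1$ and $\|\mathbf w\|\le1$. Put
$$b=\log\frac1{\alpha\rho},\qquad \beta=\log\frac1\rho,\qquad \ell=3+\frac{\log n}{b},$$
$$T_0=\beta+\log\ell,\qquad T=\min\{m,T_0\},\qquad \kappa_t=\Big(1+\frac\ell t\Big)^{1/4}.$$
Note that $b>1$ and $T\ge1$. Informally, any prescribed pattern of about $\ell$ mask entries can be expected to occur somewhere in the network. Sharing these entries among $t$ layers allows a gain of $\kappa_t$ in each.

We need three lemmas, all proved in the supplementary material. The first removes the width from the layer next to the output.

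**Lemma 3.1** (The last pruned layer). *$\mathrm E\,\Gamma(W_m,\mathbf w)\le4\sqrt\rho$.*

The second is the main technical step.

**Lemma 3.2** (Consecutive pruned layers). *Let $\delta=10^{-4}$. For every integer $1\le t\le T_0$,*
$$\mathrm E\,\Gamma(W_1,\dots,W_t)\le(C\kappa_t)^t .$$
*If also $t\ge101\ell$, then $\mathrm E\,\Gamma(W_1,\dots,W_t)\le C^t\rho^{\delta}$.*

The third shows that the gated norm loses little in the worst case. Our lower bounds assume
$$n\ge n_*,\qquad m\le n^{1/4},\qquad \rho\ge n^{-1/4}, \tag{2}$$
where $n_*$ is a sufficiently large universal constant.

**Lemma 3.3** (Realizing the gates). *Assume (2). Every normalized network with $m$ pruned layers and all widths at most $n^{1/4}$ satisfies*
$$\Lambda(m,n,\alpha)\ge2^{-m-1}\,\mathrm E\,\Gamma(W_1,\dots,W_m,\mathbf w).$$

**Theorem 3.2** (Sparsity and the worst-case Lipschitz constant). *There is a universal constant $C$ such that, for all $m,n,\alpha$,*
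$$\Lambda\le C^m\sqrt\rho\,\Big(1+\frac\ell T\Big)^{(m-1)/4}. \tag{3}$$
*Under (2), the following also hold.*

*(I) If $\min\{m,\beta\}\le\ell/100$, then*
$$\Lambda\ge C^{-m}\sqrt\rho\,\Big(1+\frac\ell T\Big)^{(m-1)/4}.$$

*(II) If $\min\{m,\beta\}>\ell/100$, then*
$$C^{-m}\rho^{\,Cm/\ell}\le\Lambda\le C^m\rho^{\,m/(C\ell)} .$$
*The upper bound in (II) does not require (2).*

*Proof.* We have $L_2\le\Gamma(W_1,\dots,W_{m-1})\,\Gamma(W_m,\mathbf w)$, where the first factor is $1$ if $m=1$. Cut the first $m-1$ layers into segments of length $t=\lfloor T\rfloor$ and at most one segment of length $t'<t$. The segments are independent. Also, $\kappa_t\le2\kappa_T$ and
$$\kappa_{t'}^{t'}\le\kappa_T^{t'}(T/t')^{t'/4}\le\kappa_T^{t'}e^{T}\le\kappa_T^{t'}e^{m}.$$
Lemmas 3.1 and 3.2 now give (3).

In case (II) we have $T>\ell/100$, so (3) gives $\Lambda\le C^m\sqrt\rho$. Now take $t=\lceil101\ell\rceil\le102\ell$.

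- If $m<t$, then $\sqrt\rho\le\rho^{m/(204\ell)}$, which suffices.
- If $T_0<t$, then $\rho^{m/\ell}\ge e^{-102m}$, so the bound $\Lambda\le C^m$ suffices.
- Otherwise, cut all $m$ layers into $\lfloor m/t\rfloor\ge m/(2t)$ segments of length $t$ and at most one shorter segment. By Lemma 3.2, each full segment contributes at most $C^t\rho^\delta$. A shorter one contributes at most $(C\kappa_{t'})^{t'}\le C^{t'}e^{\ell/4}$, and $\ell<100m$.

This proves the upper bounds. The lower bounds follow by applying Lemma 3.3 to networks built from Hadamard matrices, as detailed in Section D. ∎

## 4 Consequences for Pruning

### 4.1 Moderate Sparsity Can Inflate the Lipschitz Constant

For fixed $\alpha$ and large $n$, case (I) applies, with $\ell\asymp\log n$ and $T_0\asymp\log\log n$. This gives the following.

**Corollary 4.1** (Fixed sparsity). *Fix $\alpha\in(0,1)$ and let $n\to\infty$. For fixed $m$,*
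$$\Lambda=\Theta\big((\log n)^{(m-1)/4}\big).$$
*Uniformly for $\log\log n\le m\le n^{1/4}$,*
$$\Lambda^{1/m}=\Theta\big((\log n/\log\log n)^{1/4}\big).$$

Thus a width-independent spectral version of the theorem in [7] exists for one hidden layer and for no larger depth.

For comparison, under (2) the worst case of $\prod_j\mathrm E\|W_j\|$ is at least $(c\ell^{1/4})^m$. To see this, use an amplifier from Section D with $t=1$ in each layer, or identity layers if $\ell<100$. In case (I), our bound is therefore smaller than the best layer-by-layer bound by a factor $\sqrt\rho\,\ell^{-1/4}T^{-(m-1)/4}$, up to $C^m$. For the deep networks of Corollary 4.1, the saving has order $(\log\log n)^{1/4}$ in every layer.

### 4.2 Deep Networks Have a Sparsity Threshold

**Corollary 4.2** (The threshold). *There is a universal $\varepsilon>0$ such that the following holds for all sufficiently large $n$. Let $\sqrt{\log n}\le m\le n^{1/4}$ and $n^{-1/4}\le\rho\le1/2$. Then*
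$$\rho\ge e^{-\varepsilon\sqrt{\log n}}\ \Longrightarrow\ \Lambda\ge2^m,\qquad\quad \rho\le e^{-\sqrt{\log n}/\varepsilon}\ \Longrightarrow\ \Lambda\le2^{-m}.$$

*Proof.* Here $\beta\le b\le2\beta$ and $\log n\ge4\beta$, so $\frac{\log n}{2\beta}\le\ell\le\frac{2\log n}{\beta}$.

Under the first condition, $\beta/\ell\le2\varepsilon^2$, so (I) applies. For large $n$ we also have $T/\ell\le3\varepsilon^2$ and $\sqrt\rho\ge e^{-m}$. Hence $\Lambda\ge(Ce)^{-m}(3\varepsilon^2)^{-m/8}$.

Under the second condition, $\ell\le2\varepsilon\sqrt{\log n}$, so (II) applies. Since $\beta/\ell\ge1/(2\varepsilon^2)$, we get $\Lambda\le(Ce^{-1/(2C\varepsilon^2)})^m$. Both claims follow for small $\varepsilon$. ∎

Layer-by-layer estimates cannot detect this decay. For identity layers, $\prod_j\mathrm E\|W_j\|=(1-\alpha^n)^m$, which tends to $1$ throughout the range of the corollary.

## 5 Conclusions

We have found the optimal width-independent factors in the inequalities of Guo et al. and proved two-sided bounds for their spectral counterpart. The latter give the exact order of growth in the width and locate a sparsity threshold for deep networks.

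The constants in Theorem 3.2 are not optimized, and the constant in the exponent of case (II) remains undetermined. The results describe worst-case weights under independent masks. They do not address magnitude pruning, retraining, or the effect of pruning on the margin.

## References

[1] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[2] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.

[3] S. Dirksen, P. Finke, P. Geuchen, D. Stöger and F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.

[4] Y. Fang. Dimension-free spectral norm bound for weighted Rademacher matrices. Preprint, 2026, as described in [13].

[5] Y. Feng, S.-H. J. Lin, B. Gao and X. Wei. Lipschitz constant meets condition number: Learning robust and compact deep neural networks. arXiv:2503.20454.

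[6] A. Gittens and J. A. Tropp. Error bounds for random matrix approximation schemes. arXiv:0911.4108.

[7] Y. Guo, C. Zhang, C. Zhang and Y. Chen. Sparse DNNs with improved adversarial robustness. In *NeurIPS*, 2018.

[8] M. Hein and M. Andriushchenko. Formal guarantees on the robustness of a classifier against adversarial manipulation. In *NeurIPS*, 2017.

[9] M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *UAI*, 1998.

[10] R. Latała. On the spectral norm of Rademacher matrices. arXiv:2405.13656.

[11] R. Latała, R. van Handel and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.*, 2018. arXiv:1711.00807.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] R. Meller. Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522.

[14] X. Qian and D. Klabjan. A probabilistic approach to neural network pruning. In *ICML*, 2021.

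[15] Y. Seginer. The expected norm of random matrices. *Combin. Probab. Comput.*, 2000.

[16] A. Virmaux and K. Scaman. Lipschitz regularity of deep neural networks: Analysis and efficient estimation. In *NeurIPS*, 2018.

[17] S. Wang, N. Liao, L. Xiang, N. Ye and Q. Zhang. Achieving adversarial robustness via sparsity. arXiv:2009.05423.

[18] T.-W. Weng et al. Evaluating the robustness of neural networks: An extreme value theory approach. In *ICLR*, 2018.

# Supplementary Material

## A Estimates for One Layer

We use Schur's test repeatedly: a matrix whose rows and columns have $l_1$ norm at most $a$ has spectral norm at most $a$. We also use the following consequence of [11, Theorems 1.5 and 2.1], which refine [1].

**Proposition A.1** [11]. *Let $\Xi$ be a symmetric $N\times N$ matrix with independent centered entries on and above the diagonal, and suppose $\sum_v\mathrm E\,\Xi_{uv}^2\le a^2$ for all $u$. Assume that the entries are either all bounded by $\theta$, or all Gaussian with standard deviation at most $\theta$. Then for every integer $r\ge1$,*
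$$(\mathrm E\operatorname{tr}\Xi^{2r})^{1/(2r)}\le CN^{1/r}(a+\theta\sqrt r).$$

The next lemma combines this with two known devices: the subgaussian behaviour of biased coins [9], and the truncation used in [1] to recover Seginer's bound.

**Lemma A.1** (Moments of a masked matrix). *Let $A$ have rows and columns of Euclidean norm at most $1$. Let $N\ge1$ bound its total number of nonzero rows and columns. Put $X=A\circ(M-\rho)$, with $\rho$ subtracted entrywise. If all $|A_{uv}|\le\theta$, then for every integer $r\ge1$,*
$$\|X\|_{(2r)}\le CN^{1/r}\min\big\{\sqrt\rho+\theta\sqrt r,\ 1+\theta\sqrt{r/b}\big\}. \tag{4}$$
*With no further assumption on the entries, there is a universal $c_0>0$ such that*
$$\mathrm E\exp(c_0b\|X\|^4)\le2e^bN^2. \tag{5}$$

*Proof.* Discard the zero rows and columns of $A$. Applying Proposition A.1 to the dilation $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$ gives the first bound in (4).

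For the second, let $\tilde M$ be an independent copy of $M$. By Jensen's inequality we may replace $M-\rho$ by $M-\tilde M$. Its entries are symmetric, and for $i\ge1$ their $2i$-th moment is
$$2e^{-b}\le2\,i!/b^i\le\mathrm E\big(\sqrt{2/b}\,g\big)^{2i},$$
where $g$ is standard Gaussian. In the expansion of the expected trace, only monomials with all powers even contribute, and their coefficients are nonnegative. We may therefore replace the entries of $M-\tilde M$ by independent copies of $\sqrt{2/b}\,g$. The Gaussian case of the proposition, with $b>1$, completes (4).

For (5), split $A$ at $\theta=(b/r)^{1/4}$. The entries larger than $\theta$ in absolute value contribute at most $1/\theta$, by Schur's test. Applying (4) to the rest gives $\|X\|_{(2r)}\le CN^{1/r}(1+(r/b)^{1/4})$. With $r=2i$ this yields
$$\mathrm E(b\|X\|^4)^i\le N^2C^i(b+i)^i\le N^2C^i\,i!\,e^{b+i}.$$
Sum the exponential series with $c_0=1/(2eC)$. ∎

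**Proof of Lemma 3.1.** Write $W_m=\rho W_m'+X$ and $\boldsymbol\xi_v=w_vX[:,v]$. The vectors $\boldsymbol\xi_v$ are independent, and
$$\Gamma(W_m,\mathbf w)\le\rho+\sup_{\|\mathbf y\|\le1}\sum_v|\langle\mathbf y,\boldsymbol\xi_v\rangle| .$$
For fixed $\mathbf y$, Cauchy–Schwarz gives
$$\sum_v\mathrm E|\langle\mathbf y,\boldsymbol\xi_v\rangle|\le\Big(\sum_{u,v}y_u^2\,\mathrm EX_{uv}^2\Big)^{1/2}\le\sqrt\rho.$$
Let $\epsilon_v$ be independent uniform signs. The contraction principle [12, Theorem 4.12 and its proof] states that $\mathrm E\sup_{\mathbf a}\sum_v\epsilon_v|a_v|\le\mathrm E\sup_{\mathbf a}\sum_v\epsilon_va_v$ over any bounded set of vectors $\mathbf a$. Together with symmetrization, it gives
$$\mathrm E\sup_{\|\mathbf y\|\le1}\sum_v\big(|\langle\mathbf y,\boldsymbol\xi_v\rangle|-\mathrm E|\langle\mathbf y,\boldsymbol\xi_v\rangle|\big)\le2\,\mathrm E\Big\|\sum_v\epsilon_v\boldsymbol\xi_v\Big\|\le2\Big(\sum_v\mathrm E\|\boldsymbol\xi_v\|^2\Big)^{1/2}\le2\sqrt\rho .$$
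The total is at most $\rho+3\sqrt\rho\le4\sqrt\rho$. ∎

## B Proof of Lemma 3.2

We find a random set of exceptional neurons outside which every layer has small norm. This set breaks into well-separated clusters, and we bound the contribution of each cluster over all layers at once.

**Notation.** We distinguish two cases.

- *Sparse case:* $\rho\le\ell^{-100}$. Set $\tau=\rho^{1/100}$.
- *Moderate case:* $\rho>\ell^{-100}$. Set $\tau=\ell^{-1/3}$.

Let $V$ be the set of neurons in layers $0,\dots,t$, so that $|V|\le(t+1)n$. Join two neurons by an *edge* if their weight before pruning exceeds $\tau$ in absolute value. Each row or column of $W_j'$ contains at most $\tau^{-2}$ edges, of total absolute weight at most $1/\tau$. The graph thus has degree at most $\Delta=2/\tau^2\ge2$. Write
$$W_j=\rho W_j'+X_j+Y_j,$$
where $X_j$ is the restriction of $W_j'\circ(M_j-\rho)$ to the edges. For $S\subseteq V$, let $X_j^S$ retain the entries of $X_j$ with at least one endpoint in $S$.

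Call two vertices *near* if their graph distance is at most $2$. The *clusters* of a set $U\subseteq V$ are its connected components under nearness. Each vertex is near at most $\Delta^2$ others. A connected set of size $s$ is traced by a walk of $2(s-1)$ steps around a spanning tree. Hence there are at most $|V|\Delta^{4s}$ possible clusters of size $s$.

We shall construct a random set $U$ such that, with $G_j=W_j-X_j^U$,
$$\Pr(S\text{ is a cluster of }U)\le\Delta^{-14|S|}\quad\text{for every fixed }S\ne\emptyset, \tag{6}$$
$$\|G_j\|_{(2t)}\le C\kappa_te^{-2\delta T_0}. \tag{7}$$
Note that $G_j=\rho W_j'+Y_j+(X_j-X_j^U)$. In both cases we bound $Y_j$ by (4), with $N=2n$, $\theta=\tau$ and $r=t+\lceil\log2n\rceil\le C(t+b\ell)$.

**Step 1: the sparse case.** Let $U$ consist of the endpoints of the edges that survive pruning. A set $S$ of size $s$ spans at most $\Delta s/2$ edges. If $S$ is a cluster, at least $\lceil s/2\rceil$ of these survive. This has probability at most $(e\Delta\rho)^{\lceil s/2\rceil}$. Since $\rho\le3^{-100}$, we have $e\Delta^{29}\rho=e\,2^{29}\rho^{0.42}\le1$, which proves (6).

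Every edge with no endpoint in $U$ has been deleted, so $\|X_j-X_j^U\|\le\rho/\tau$ by Schur's test. In this case $b\le2\beta$ and $t\le T_0\le1.01\beta$. Thus (4) gives
$$\|Y_j\|_{(2t)}\le C\big(\sqrt\rho+\tau\sqrt{\beta\ell}\big)\le C\rho^{1/300}.$$
Consequently $\|G_j\|_{(2t)}\le C\rho^{1/300}\le Ce^{-T_0/303}$, which implies (7).

**Step 2: the moderate case.** Write $X_{uv}$ for the entry on the edge $uv$, and set
$$F(S)=\max_{\boldsymbol\epsilon\in\{\pm1\}^S}\ \sum_{\text{edges }uv\text{ inside }S}X_{uv}\epsilon_u\epsilon_v,\qquad K=\sqrt{8\log\Delta}.$$
The function $F$ is superadditive on disjoint sets, because reversing all signs on one set reverses the sum of the cross terms. It is additive if no edge joins the two sets.

Choose $U$ to maximize $F(U)-K|U|$, breaking ties by a fixed rule. Comparing $U$ with $U\setminus S$ and with $U\cup S$ gives
$$F(S)\ge K|S|\ \text{ for every cluster }S,\qquad F(S)\le K|S|\ \text{ whenever }S\cap U=\emptyset. \tag{8}$$
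The squared weights inside a set of size $s$ sum to at most $s$. Hoeffding's inequality and a union bound over signs give
$$\Pr(F(S)\ge Ks)\le2^se^{-2K^2s}\le\Delta^{-15s}.$$
This proves (6).

The matrix $X_j-X_j^U$ is the restriction of $X_j$ to rows and columns outside $U$. Take unit vectors $\mathbf y,\mathbf z$ supported outside $U$, in layers $j-1$ and $j$ respectively. For integers $a\ge0$, let $I_a=\{u:2^{-a-1}<|y_u|\le2^{-a}\}$, and define $J_a$ from $\mathbf z$ in the same way. Both $\sum_a4^{-a}|I_a|$ and $\sum_a4^{-a}|J_a|$ are at most $4$.

A bilinear form on a product of cubes is maximized at vertices. So by (8), the block $I_a\times J_{a'}$ contributes at most $2^{-a-a'}K(|I_a|+|J_{a'}|)$ to $\mathbf y^TX_j\mathbf z$. Let $\nu=\lceil\log_2\tau^{-1/2}\rceil$. The blocks with $|a-a'|\le\nu$ contribute at most $16K2^\nu$ in total. In all other blocks, $|y_uz_v|\le2^{-\nu}(y_u^2+z_v^2)$, so they contribute at most $2^{1-\nu}/\tau$. Therefore
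$$\|X_j-X_j^U\|\le(32K+2)\tau^{-1/2}\le C\ell^{1/6}\sqrt{\log\ell}.$$

Here $t\le T_0\le101\log\ell$, so the second bound in (4) gives $\|Y_j\|_{(2t)}\le C\ell^{1/6}$. Altogether $\|G_j\|_{(2t)}\le C\ell^{1/5}$. This implies (7), because
$$\kappa_te^{-2\delta T_0}\ge\Big(\frac{\ell}{101\log\ell}\Big)^{1/4}\ell^{-0.0202}\ge c\,\ell^{1/5}.$$

**Step 3: one bound for all layers.** Define
$$Z=\max_{S\text{ a cluster of }U}\ \sum_{j=1}^t\|X_j^S\|^4,$$
with $Z=0$ if $U$ is empty. Fix a deterministic set $S$, and let $s_j$ count its vertices in layers $j-1$ and $j$. Then $\sum_js_j\le2|S|$. The coefficient matrix of $X_j^S$ has at most $s_j\Delta\le\Delta^{s_j}$ nonzero rows and columns. By (5) and the independence of the layers,
$$\mathrm E\exp\Big(c_0b\sum_j\|X_j^S\|^4\Big)\le(2e^b)^t\Delta^{4|S|}.$$
Sum over all possible clusters, applying Cauchy–Schwarz and (6) to each:
$$\mathrm Ee^{c_0bZ/2}\le1+\sum_{s\ge1}|V|\Delta^{4s}\,\Delta^{-7s}\,(2e^b)^{t/2}\Delta^{2s}\le ne^{Cbt}.$$
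Since $\log n\le b\ell$ and $b>1$, Markov's inequality gives $\Pr(Z>C(\ell+t)+y)\le e^{-c_0y/2}$ for $y\ge0$. Hence $\|Z\|_{(2t)}\le C(\ell+t)$, and the variable $Q=(Z/(\delta t))^{1/4}$ satisfies
$$\|Q\|_{(2t)}\le C\kappa_t. \tag{9}$$

**Step 4: expanding the product.** Substitute $W_j=X_j^U+G_j$ and use subadditivity. This bounds $\Gamma(W_1,\dots,W_t)$ by a sum of $2^t$ gated norms.

Distinct clusters have disjoint closed neighbourhoods. A gated product of consecutive matrices $X_j^U$ is therefore block diagonal, with one block per cluster. By the inequality of arithmetic and geometric means, a run of $i$ such matrices has gated norm at most
$$\max_S\prod_{j\text{ in the run}}\|X_j^S\|\le(Z/i)^{i/4}=Q^i(\delta t/i)^{i/4}\le Q^ie^{\delta t}.$$

Consider the term that uses $G_j$ exactly for $j\in J$. It has at most $|J|+1$ runs, so it is at most
$$e^{\delta t}\,Q^{t-|J|}\prod_{j\in J}\big(e^{\delta t}\|G_j\|\big).$$
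Since $t\le T_0$ and $\beta\le T_0$, (7) gives $e^{\delta t}\|G_j\|_{(2t)}\le C\kappa_t\rho^\delta$. By (9) and Hölder's inequality, the term has $L^2$ norm at most
$$(C\kappa_t)^t\rho^{\delta|J|}. \tag{10}$$
Summing over $J$ proves the first assertion.

Now let $t\ge101\ell$. Then $\kappa_t\le2$ and $\beta\ge100\ell$, so we are in the sparse case. By (10), the terms with $J\ne\emptyset$ contribute at most $C^t\rho^\delta$. The term with $J=\emptyset$ vanishes unless some cluster has $s_j\ge1$ for all $j$, and hence has size at least $t/2$. By (6) and $n\le\rho^{-2\ell}$, this event has probability at most
$$\sum_{s\ge t/2}|V|\Delta^{-10s}\le2(t+1)n\Delta^{-5t}\le n\rho^{t/10}\le\rho^2 .$$
By Cauchy–Schwarz and (10), this term has expectation at most $C^t\rho$. ∎

## C Proof of Lemma 3.3

We add inputs that control the gates through very small weights. Let $N\le n^{1/4}$ bound the widths of the given network, and put $r=\lceil\rho^{-1}\log(4m^2N)\rceil$.

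For every hidden neuron $v$, say in layer $j$, and for each sign, add a *control chain*. It has $r$ new neurons in each of the layers $0,\dots,j-1$. Consecutive groups are completely joined with weight $\epsilon>0$. The last group is joined to $v$ with weight $+\epsilon$ or $-\epsilon$, according to the sign. All other new weights are zero. By (2), the enlarged network has width at most $N+2mNr\le n$. Its layers have norm at most $1+o(1)$ as $\epsilon\to0$.

Trace a chain backwards from its target. At each step, the probability that all $r$ incoming connections are deleted is at most $e^{-\rho r}$. So every chain contains a surviving path from the input with probability at least $1-2m^2Ne^{-\rho r}\ge1/2$. This event is independent of the original masks.

On this event, prescribe any gates $D_j$ with entries in $\{0,1\}$ for the original neurons. Start with all inputs zero and treat the layers in increasing order. For each neuron, feed a sufficiently large positive input into the appropriate chain, so that its preactivation has the prescribed strict sign. This affects no other original neuron in the same or an earlier layer.

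By homogeneity, the resulting input can be scaled into the interior of $B_2(\mathbf 0,R)$ for any $R>0$. Near that point, $h$ is affine in the original input coordinates, with gradient $W_1D_1\cdots W_mD_m\mathbf w$. So $L_2$ is at least the largest norm of such a vector.

By convexity, $\Gamma$ is attained at gates with entries $\pm1$, and each of these is a difference of two gates with entries in $\{0,1\}$. Hence $L_2\ge2^{-m}\Gamma(W_1,\dots,W_m,\mathbf w)$ on the event. Take expectations and let $\epsilon\to0$. ∎

## D Proof of the Lower Bounds in Theorem 3.2

A single path with unit weights gives $\Lambda\ge\rho^m$. This suffices if $\ell<100$. Indeed, case (I) then has $\beta<1$ and $\kappa_T\le C$, while in case (II) we have $\rho^m\ge\rho^{100m/\ell}$.

Assume now that $\ell\ge100$. Let $N$ be the largest power of $4$ not exceeding $n^{1/4}$. For $n\ge n_*$,
$$\log N\ge\tfrac15\log n\ge b\ell/10 .$$
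By Lemma 3.3, it is enough to bound $\mathrm E\,\Gamma$ from below for normalized networks of width at most $N$.

**Amplifiers.** For $s=4^a$ with $a\ge0$, let $H_s=s^{-1/2}(\mathbf 1_4\mathbf 1_4^T-2I_4)^{\otimes a}$. This matrix is symmetric and orthogonal, has entries $\pm s^{-1/2}$, and has row sums $1$. Its entrywise positive part $H_s^+$ therefore has all row and column sums equal to $\lambda=(\sqrt s+1)/2$.

Put $t=\lfloor\min\{T,\ell/100\}\rfloor\ge1$, and let $s$ be the largest power of $4$ with $ts^2\le\ell/100$. Then
$$\lambda\ge c\kappa_t\ge c\kappa_T,\qquad 1\le\lambda^4\le\ell .$$
An *amplifier* consists of at most $t$ layers, each equal to $I_{N/s}\otimes H_s$ before pruning. It splits into $N/s$ independent tracks. Call a track *favourable* if pruning turns each of its blocks into $H_s^+$. In an amplifier with no layers, every track is favourable.

A track is favourable with probability at least $e^{-bts^2}\ge N^{-1/10}$. Also $s\le\ell\le N^{1/10}$ for $n\ge n_*$. The number of favourable tracks is thus binomial with mean at least $N^{4/5}$. By Chebyshev's inequality, with probability at least $1/2$ there are at least $\sqrt N\ge1/\rho$ of them. Call this event $\mathcal F$.

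**Selecting a track.** Put $\mathbf u=\mathbf 1_{N/s}/\sqrt{N/s}$ and $P=H_{N/s}\otimes(\mathbf 1_s/\sqrt s)$. Both have norm $1$. Let $\mathbf y_i$ be the unit vector that is positive and constant on track $i$ and zero elsewhere. Let $E_i$ be the diagonal sign matrix for which $E_i\mathbf u$ is the $i$-th column of $H_{N/s}$. Then
$$PE_i\mathbf u=\mathbf y_i. \tag{11}$$

**The case $t=m$.** This occurs only in case (I). Let the first $m-1$ layers form an amplifier with identity gates, and condition on its masks on the event $\mathcal F$.

If $\rho>1/2$, take $W_m'=P$, $\mathbf w=\mathbf u$, and $D_m=E_i$ for a favourable track $i$. By (11), $\mathbf y_i^TW_1\cdots W_mD_m\mathbf w$ has conditional mean $\rho\lambda^{m-1}$. Hence $\mathrm E\,\Gamma\ge\lambda^{m-1}/4$.

If $\rho\le1/2$, take $W_m'=H_N$ and $\mathbf w=\mathbf 1_N/\sqrt N$. Let $S$ be the set of coordinates in favourable tracks. Testing against $\mathbf 1_S/\sqrt{|S|}$ and choosing the signs in $D_m$ gives
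$$\Gamma\ge\frac{\lambda^{m-1}}{N\sqrt{|S|}}\sum_{v=1}^N|\xi_v|,\qquad \xi_v=\sum_{u\in S}\operatorname{sgn}(H_N[u,v])\,M_m[u,v].$$
Let $\zeta$ be the difference of two independent copies of $\xi_v$. Its variance is $\omega=2\alpha\rho|S|\ge\rho|S|\ge1$, and $\mathrm E\zeta^4\le\omega+3\omega^2\le4\omega^2$. Hölder's inequality gives $\mathrm E|\zeta|\ge\sqrt\omega/2$, so $\mathrm E|\xi_v|\ge\sqrt{\rho|S|}/4$. Removing the conditioning, $\mathrm E\,\Gamma\ge\sqrt\rho\,\lambda^{m-1}/8$.

Since $\lambda\ge c\kappa_T$, both estimates give (I).

**The case $t<m$.** Cut the $m$ layers into $\lceil m/t\rceil\le2m/t$ pieces of length at most $t$. Each piece will begin and end at a single neuron, and we take $\mathbf w=1$.

For a piece of length $t'\ge4$, use the layers
$$\mathbf u^T,\quad P^T,\quad\text{an amplifier with }t'-4\text{ layers},\quad P,\quad\mathbf u .$$
Condition on the masks of its amplifier and, on $\mathcal F$, choose a favourable track $i$. Set the two outer gates to $E_i$ and the others to the identity. By (11), the gated product has conditional mean $\rho^4\lambda^{t'-4}$. For a piece of length $t'\le3$, use a single path with unit weights.

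In either case, the piece has expected gated norm at least
$$\tfrac12\rho^4\lambda^{t'-4}\ge\tfrac12\lambda^{t'}e^{-4T_0}.$$
The pieces are independent and meet in single neurons, so their gated norms multiply. Therefore
$$\mathrm E\,\Gamma\ge(\lambda/2)^m\exp(-8mT_0/t). \tag{12}$$

In case (II), $t\ge\ell/200$ and $T_0\le\beta+\ell\le101\beta$. So (12) is at least $2^{-m}\rho^{Cm/\ell}$, as required.

In case (I), we claim that $t\ge T_0/400$. If $m\le\ell/100$, then $t<m$ forces $t=\lfloor T_0\rfloor$. If $m>\ell/100$, then $\beta\le\ell/100$, so $T_0\le2\ell$ and $t=\lfloor\min\{T_0,\ell/100\}\rfloor\ge T_0/400$. This proves the claim. Thus (12) is at least $(c\kappa_T)^m\ge c^m\sqrt\rho\,\kappa_T^{m-1}$, which completes the proof. ∎
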